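\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\def\E{\mathbb{E}} \def\P{\mathbb{P}} \def\R{\mathbb{R}} \def\L{\mathbb{L}}
\def\Ic{\mathcal{I}} \def\Lc{\mathcal{L}} \def\Mc{\mathcal{M}} \def\Wc{\mathcal{W}}
\def\eps{\varepsilon} \def\dist{\operatorname{dist}}

\title{Factorization into Martingale Brenier Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The left-curtain coupling is the martingale counterpart of the one-dimensional Brenier map. Henry-Labord\`ere and Touzi showed that its Markov iteration solves a class of multi-marginal transport problems. We ask which couplings of the first and last dates arise in this way when the intermediate marginals vary. For arbitrary marginals in convex order, products of left-curtains turn out to be dense among all martingale couplings. Under a moment of order larger than one, $n$ factors reproduce conditional call prices up to $O(n^{-2})$, and this order is optimal. We also characterize exact factorization in two cases. A finitely supported coupling is a finite product if and only if the right endpoint of its conditional support is nondecreasing. A nondegenerate coupling with atomless first marginal is an infinite product if and only if its conditional call prices are lower semicontinuous on a set of full measure. In particular, the Black--Scholes transition is an infinite product of left-curtains.
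\end{abstract}

\section{Introduction}

The martingale transport problem of \cite{BHP,GHT} asks for the highest price of an exotic option among all martingale models with given marginals. For two dates, Beiglb\"ock and Juillet \cite{BJ} singled out one martingale coupling, the left-curtain. Henry-Labord\`ere and Touzi \cite{HT} constructed it explicitly and obtained a martingale version of Brenier's theorem: this one coupling is optimal for the payoffs with $c_{xyy}>0$. For several dates, they showed that the Markov chain with left-curtain transitions is optimal for sums of such payoffs, among them the discretely monitored variance swap. We call this model a \emph{curtain chain}. Its continuous-time limits along a given family of marginals were studied in \cite{HTT,Ju1,Ju2}.

We are interested in what a curtain chain $(X_0,\ldots,X_n)$ says about the pair $(X_0,X_n)$. We fix the laws of $X_0$ and $X_n$, and let $n$ and the other marginals vary. In other words, we ask which martingale couplings are products of martingale Brenier maps.

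In classical transport on the line the answer is immediate, because increasing maps compose to an increasing map. One might expect left-monotonicity to leave a similar trace on products. It does leave one: the largest value which $X_n$ can take given $X_0=x$ is nondecreasing in $x$. But this property is not closed, and nothing of it survives in the limit. We show that:

- for all marginals in convex order, the products of left-curtains are dense in the set of martingale couplings. For bounded marginals, the worst error with $n$ factors is of exact order $n^{-2}$ for conditional call prices, and $n^{-1}$ for the Wasserstein distance;

- for finitely supported couplings, the above monotonicity is the only obstruction to an exact finite factorization;

- for couplings with a locally positive density and an atomless first marginal, the only obstruction to an exact infinite factorization is a lower semicontinuity condition.

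Thus a model may be the most expensive one for a variance swap at its own monitoring dates, and yet be arbitrarily close to the cheapest one on a subset of these dates.

Section \ref{s:classical} recalls the situation without the martingale constraint. The main results are stated in Section \ref{s:main}, and extended to several marginals in Section \ref{s:multi}. Section \ref{s:proofs} collects the proofs, and Section \ref{s:compl} gives a counterexample which delimits the exact results.

\section{Products of Brenier Maps in Optimal Transportation}
\label{s:classical}

Let $(X_0,\ldots,X_n)$ be a real Markov chain with marginals $\mu_0,\ldots,\mu_n$, whose consecutive pairs follow the Fr\'echet--Hoeffding coupling. If the marginals have no atoms, then $X_n=F_{\mu_n}^{-1}\circ F_{\mu_0}(X_0)$, whatever the intermediate laws. Atoms produce other couplings, see \cite{BoJ}. However, each transition preserves nondecreasing functions, so that
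$$
\P[X_0\le x,X_n\le y]\ge F_{\mu_0}(x)F_{\mu_n}(y).
$$
This inequality passes to weak limits. Hence the products are not dense among the couplings of $\mu_0$ and $\mu_n$, unless one of these is a Dirac mass.

In higher dimension, Brenier maps generate much more. Ballantine \cite{Ba} proved that every real matrix with positive determinant is a product of five symmetric positive definite matrices. Abdelgalil and Georgiou \cite{AG} proved that every diffeomorphism of a closed connected Riemannian manifold which is isotopic to the identity is a finite composition of optimal maps. We shall see that, under the martingale constraint, a phenomenon of this kind occurs already on the line.

\section{Products of Left-Curtains: Main Results}
\label{s:main}

\subsection{Problem formulation}

All probability measures on $\R$ have a finite first moment, $\preceq$ is the convex order, and $W_1$ is the Wasserstein distance (for the $\ell^1$ norm on $\R^d$). For a law $\theta$ with mean $m$, let $r(\theta)$ be the supremum of its support, and $I(\theta)$ the interior of the convex hull of its support. Set $C_\theta(k):=\int(y-k)^+\theta(dy)$ and
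\begin{equation}\label{U}
U_\theta(k):=C_\theta(k)-(m-k)^+=\min\Big\{\int(y-k)^+\theta(dy),\int(k-y)^+\theta(dy)\Big\}.
\end{equation}
The function $U_\theta$ is $1$-Lipschitz, nondecreasing before $m$ and nonincreasing after $m$. It vanishes at infinity, and $\{U_\theta>0\}=I(\theta)$. The laws $\theta'\preceq\theta$ correspond exactly to the convex functions $C_{\theta'}$ lying between $(m-\cdot)^+$ and $C_\theta$. Also, $\|C_\theta-C_{\theta'}\|_\infty\le W_1(\theta,\theta')$.

A \emph{martingale kernel} $K$ is a Borel family of laws $K_x$ with mean $x$. Kernels are composed from left to right. The set $\Mc(\mu,\nu)$ consists of the couplings $\mu\otimes K:=\mu(dx)K_x(dy)$, where $K$ is a martingale kernel with $\mu K=\nu$. It is nonempty if and only if $\mu\preceq\nu$ \cite{St}. We write $B_x^{a,b}$ for the law on $\{a,b\}$ with mean $x$. For a finite set $F$ and $x$ in its convex hull, $D^F_x$ is $\delta_x$ if $x\in F$, and otherwise $B^{a,b}_x$, where $a,b$ are the neighbors of $x$ in $F$.

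A martingale kernel $L$ is a \emph{curtain kernel} on $A\subset\R$ if
\begin{equation}\label{curtain}
L_{x'}\big(I(L_x)\big)=0\quad\mbox{for all }x<x'\mbox{ in }A.
\end{equation}
A martingale coupling is left-monotone in the sense of \cite{BJ,HT} exactly when its kernel satisfies \eqref{curtain} on a set of full measure. By \cite[Theorem 1.5 and Corollary 1.6]{BJ}, each nonempty $\Mc(\mu,\nu)$ contains a unique such coupling, the \emph{left-curtain}. If $\mu$ has no atoms, its kernel has the binomial form $B_x^{T_d(x),T_u(x)}$.

\begin{Definition}
The curtain chain along $\mu_0\preceq\mu_1\preceq\cdots$ is the Markov martingale $(X_i)$ for which $(X_{i-1},X_i)$ follows the left-curtain of $(\mu_{i-1},\mu_i)$. We denote by $\Lc_n(\mu,\nu)$ the set of laws of $(X_0,X_n)$ over all curtain chains with $\mu_0=\mu$ and $\mu_n=\nu$. We denote by $\Lc_\infty(\mu,\nu)$ the set of laws of $(X_0,X_\infty)$ over all infinite curtain chains with $\mu_0=\mu$ which converge in $\L^1$ to some $X_\infty\sim\nu$.
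\end{Definition}

The intermediate marginals may have atoms. The set $\Lc_1$ is a singleton, and $\Lc_n\subset\Lc_{n+1}\subset\Lc_\infty\subset\Mc$.

\subsection{Preliminaries}

Consider $n$ steps of a curtain chain, with kernels $L^1,\ldots,L^n$. Removing null sets by backward induction, we find Borel sets $A_i$ such that
\begin{equation}\label{versions}
\mu_i(A_i)=1,\quad L^i\mbox{ is a curtain kernel on }A_{i-1},\quad L^i_x(A_i)=1\mbox{ for all }x\in A_{i-1}.
\end{equation}

\begin{Lemma}\label{l:top}
If $\mu\otimes K\in\Lc_\infty(\mu,\nu)$, then $x\mapsto r(K_x)$ is nondecreasing on a set of full $\mu$-measure. If $\mu\otimes K\in\Lc_n(\mu,\nu)$ with $n<\infty$, and $r(\mu)=\infty$, this function is finite $\mu$-a.e.
\end{Lemma}

\begin{proof}
For $n$ factors, we show monotonicity on $A_0$ by induction. Assume that $\rho(y):=r((L^2\cdots L^n)_y)$ is nondecreasing on $A_1$, where $\rho(y)=y$ if $n=1$. Then $r((L^1\cdots L^n)_x)$ is the essential supremum of $\rho$ under $L^1_x$. Let $x<x'$ in $A_0$. The law $L^1_{x'}$ charges $(x,\infty)$, and by \eqref{curtain} it does not charge $(x,r(L^1_x))$. So it charges $A_1\cap[r(L^1_x),\infty)$, where $\rho$ dominates the above essential supremum. This proves monotonicity. If $r(\mu)=\infty$, all the $A_i$ are unbounded above, and the same induction gives finiteness.

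For an infinite product, $(L^1\cdots L^n)_x$ increases to $K_x$ in convex order for a.e.\ $x$. Hence $r(K_x)=\sup_nr((L^1\cdots L^n)_x)$.
\end{proof}

We compare $\pi=\mu\otimes K$ and $\pi'=\mu\otimes K'$ in $\Mc(\mu,\nu)$ by the distances
$$
\Delta(\pi,\pi'):=\sup_{k\in\R}\int|C_{K_x}(k)-C_{K'_x}(k)|\,\mu(dx),\qquad
\Wc(\pi,\pi'):=\int W_1(K_x,K'_x)\,\mu(dx).
$$
The first is the largest pricing error over the payoffs $w(X)(Y-k)^+$ with $|w|\le1$. The second dominates $W_1(\pi,\pi')$, and also the adapted Wasserstein distance.

\begin{Lemma}\label{l:metric}
For all $\alpha<\beta$, we have $\Wc\le4\sqrt{(\beta-\alpha)\Delta}+2\int\dist(y,[\alpha,\beta])\,\nu(dy)$. In particular, $\Delta$ and $\Wc$ define the same topology on $\Mc(\mu,\nu)$.
\end{Lemma}

\begin{proof}
Let $f:=C_{K_x}-C_{K'_x}$. Then $W_1(K_x,K'_x)=\int|f'|$, and $f''$ has total variation at most $2$. For $h>0$,
$$
|f'(k)|\le h^{-1}\big(|f(k)|+|f(k+h)|\big)+|f''|\big((k,k+h]\big).
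$$
Integrating over $k\in[\alpha,\beta]$ and over $x$ gives at most $2(\beta-\alpha)\Delta/h+2h$, which we minimize in $h$. Outside $[\alpha,\beta]$, bound $|f'|$ by the sum of the tails of $K_x$ and $K'_x$. Finally, $\Delta\le\Wc$.
\end{proof}

\subsection{Density and the number of factors}

For a finite nonempty set $G$, let $\eta(\nu,G)$ be the maximum of $\int_H\dist(y,G)\,\nu(dy)$ over the components $H$ of $\R\setminus G$. Let $\eta_m(\nu)$ be its infimum over the sets $G$ with at most $m$ points. Since $\eta(\nu,G)\le\int\dist(y,G)\,\nu(dy)$, we have $\eta_m(\nu)\to0$.

\begin{Theorem}\label{t:dense}
{\rm (i)} For all $\mu\preceq\nu$, $\pi\in\Mc(\mu,\nu)$ and $m\ge1$,
$$
\Delta\big(\pi,\Lc_{5m+9}(\mu,\nu)\big)\le4\eta_m(\nu).
$$
Consequently, $\bigcup_{n<\infty}\Lc_n(\mu,\nu)$ is dense in $\Mc(\mu,\nu)$ for $\Delta$, $\Wc$ and $W_1$.

\noindent{\rm (ii)} Let $p>1$, and $\sigma_p:=\|Y-\E Y\|_{\L^p}$ for $Y\sim\nu$. There is a constant $c_p$, depending only on $p$, such that
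$$
\Delta\big(\pi,\Lc_n(\mu,\nu)\big)\le c_p\,\sigma_p\,n^{-2}\quad\mbox{for all }n\ge1.
$$
If $\nu$ is carried by an interval of length $\ell$, then $\Wc(\pi,\Lc_n(\mu,\nu))\le c\,\ell/n$ with a universal constant $c$.

\noindent{\rm (iii)} Both orders are optimal. There are $\mu\preceq\nu$ on $[-2,2]$ and $\pi\in\Mc(\mu,\nu)$ such that, for all $n\ge1$,
$$
\Delta\big(\pi,\Lc_n(\mu,\nu)\big)\ge\frac1{16n^2}\quad\mbox{and}\quad W_1\big(\pi,\Lc_n(\mu,\nu)\big)\ge\frac1{18n}.
$$
\end{Theorem}

By (iii), and in contrast with Ballantine's theorem, no fixed number of factors is enough, even for approximation. The coupling used in (iii) is a right-curtain, the mirror image of a left-curtain.

\subsection{Exact factorization}

An \emph{elementary move} of a finitely supported law replaces one atom $z$ by $B_z^{a,u}$, where $a<z<u$ and no atom lies in $(z,u)$. The other atoms stay in place. This is a curtain kernel on the support.

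\begin{Theorem}\label{t:finite}
For a finitely supported $\pi=\mu\otimes K\in\Mc(\mu,\nu)$, the following are equivalent:

{\rm (i)} $\pi\in\Lc_\infty(\mu,\nu)$;

{\rm (ii)} $x\mapsto r(K_x)$ is nondecreasing on the support of $\mu$;

{\rm (iii)} $K$ is a finite product of elementary moves.
\end{Theorem}

We next turn to diffusive models. Here $r(K_x)$ is constant, and a different obstruction appears.

\begin{Assumption}\label{a:ell}
There is an open interval $\Ic$ with $\mu(\Ic)=\nu(\overline\Ic)=1$, and a continuous function $p:\Ic^2\to(0,\infty)$, such that $K_x(dy)\ge p(x,y)dy$ on $\Ic$ for $\mu$-a.e.\ $x$.
\end{Assumption}

\begin{Theorem}\label{t:infinite}
Let $\pi=\mu\otimes K\in\Mc(\mu,\nu)$ satisfy Assumption \ref{a:ell}. If $\mu$ has no atoms, the following are equivalent:

{\rm (i)} $\pi\in\Lc_\infty(\mu,\nu)$;

{\rm (ii)} there is a Borel set $A$ with $\mu(A)=1$ such that, for every $k$, the restriction of $x\mapsto C_{K_x}(k)$ to $A$ is lower semicontinuous.

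\noindent The implication {\rm (ii)}$\Rightarrow${\rm (i)} holds for arbitrary $\mu$. If {\rm (ii)} holds and $\mu$ is atomless with compact support in $\Ic$, all the marginals of the chain can be chosen atomless, so that all its steps are binomial.
\end{Theorem}

\subsection{Comparison with earlier work on curtain chains}

In \cite{HT,HTT,Ju1,Ju2}, all the marginals are part of the data. Juillet observed that Markov composition is not continuous on left-curtains, and that limits of curtain chains along a given family may fail to be Markovian. Nutz, Stebegg and Tan \cite{NST} introduced another multi-period left-monotone transport, in general not Markovian, and determined when its two-date projections are left-curtains. They also allow free intermediate marginals, for payoffs depending on $(X_0,X_n)$. To our knowledge, the set of products of left-curtains has not been described before.

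\subsection{Comparison with other decomposition and density results}

It is classical that $\nu$ can be reached from $\mu\preceq\nu$ by a sequence of simple spreads \cite{RS,CW}. These results prescribe the terminal law only, whereas we prescribe the joint law. The difficulty is that a Markov chain forgets the origin of two paths once they meet, while \eqref{curtain} forbids an upward jump over mass which stays in place. To prove Theorem \ref{t:finite}, we run one Az\'ema--Yor embedding \cite{AY} for each starting point, and schedule them so that they do not interfere. We also use the potential picture of Chacon and Walsh \cite{CW} throughout.

Nutz, Wang and Zhang \cite{NWZ} proved that, for atomless $\nu$, the martingale couplings in which $X$ is a function of $Y$ are weakly dense. This is a density theorem for a different class. The chains of Proposition \ref{p:iter} below store their origin in their current position, like the backward deterministic martingales of \cite{NWZ}.

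\subsection{Some examples}

\begin{Example}[Black--Scholes]
Suppose that $K$ has a positive continuous density on $\Ic^2$. Then condition {\rm (ii)} of Theorem \ref{t:infinite} follows from Fatou's lemma. So the Black--Scholes and Bachelier transitions are infinite products of left-curtains, for every initial law. By Lemma \ref{l:top}, they are not finite products when the initial law is log-normal or Gaussian.
\end{Example}

\begin{Example}[Two volatility levels]
Let $\mu$ be uniform on $[0,1]$, and let $F\subset[0,1]$ be closed, nowhere dense and of positive measure. The Gaussian kernel $\mathcal N(x,2-\mathbf 1_F(x))$ is an infinite product of left-curtains. The kernel $\mathcal N(x,1+\mathbf 1_F(x))$ is not. Indeed, every set $A$ of full measure contains a point of $F$, and this point is a limit of points of $A\setminus F$.
\end{Example}

\section{The $n$-Marginals Case}
\label{s:multi}

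\begin{Theorem}\label{t:multi}
Let $\P$ be the law of a Markov martingale with marginals $\mu_0,\ldots,\mu_n$. Then $\P$ is a $W_1$-limit of laws of vectors $(X_{t_0},\ldots,X_{t_n})$, where $X$ is a curtain chain, $0=t_0<\cdots<t_n$ are integers, and $X_{t_i}\sim\mu_i$ for all $i$.
\end{Theorem}

\begin{proof}
Let $K^i$ be the transition kernels of $\P$. By Theorem \ref{t:dense}, there are finite products of left-curtains $\mu_{i-1}\otimes K^{i,j}\in\Mc(\mu_{i-1},\mu_i)$ which tend to $\mu_{i-1}\otimes K^i$ for $\Wc$ as $j\to\infty$. We concatenate the corresponding chains.

For Lipschitz $g$, we have $K^{i,j}g\to K^ig$ in $\L^1(\mu_{i-1})$. All these kernels are contractions from $\L^1(\mu_i)$ to $\L^1(\mu_{i-1})$. Hence $K^{i,j}g_j\to K^ig$ whenever $g_j\to g$ in $\L^1(\mu_i)$. By backward induction, $\E[\prod_if_i(X_{t_i})]$ converges to its value under $\P$ for all bounded continuous $f_i$. As the marginals are fixed, this gives convergence in $W_1$.
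\end{proof}

\begin{Example}[Variance swaps]
Let the marginals be carried by a compact subset of $(0,\infty)$. A curtain chain maximizes $\E\sum_t\ln^2(X_t/X_{t-1})$ given all its marginals, and its mirror version minimizes it; see \cite{HT}, and \cite{NS} for marginals with atoms. Apply Theorem \ref{t:multi} to the minimizer for $\mu_0,\ldots,\mu_n$. We obtain models which attain the upper bound for the swap monitored at all their dates, and approach the lower bound for the swap monitored at $t_0,\ldots,t_n$.
\end{Example}

\section{Proof of the main results}
\label{s:proofs}

\subsection{Kernels with values in a grid}

\begin{Lemma}\label{l:ext}
A curtain kernel $L$ on a finite set $A\subset[\alpha,\beta]$, with values in $[\alpha,\beta]$, extends to a curtain kernel from $[\alpha,\beta]$ to itself.
\end{Lemma}

\begin{proof}
Let $O_z$ be the union of the $I(L_x)$ over $x\in A$, $x<z$. For $z\notin A$, set $L_z:=B^{a,b}_z$ if $z$ lies in a component $(a,b)$ of $O_z$, and $L_z:=\delta_z$ otherwise. For all $z<z'$, we then have $I(L_z)\subset O_{z'}$ and $L_{z'}(O_{z'})=0$.
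\end{proof}

The point of the next result is that the number of factors is linear in the size of the grid, and does not depend on the accuracy.

\begin{Proposition}\label{p:sweep}
Let $G=\{t_0<\cdots<t_N\}$, let $\mu$ be a finite measure on $[t_0,t_N]\setminus G$, and let $K$ be a martingale kernel with $K_x(G)=1$. For every $\delta>0$, there is a product $Q$ of $5N+3$ curtain kernels from $[t_0,t_N]$ to itself such that $\int W_1(Q_x,K_x)\,\mu(dx)\le\delta$.
\end{Proposition}

\begin{proof}
\underline{\bf Step 1}: \emph{particles} (two kernels). A \emph{type} is a pair $a<b$ in $G$. By the classical formula of Hall \cite{Ha},
$$
K_x=\sum_{a<x<b}w_{ab}(x)B_x^{a,b},\qquad w_{ab}(x):=\frac{(b-a)K_x(\{a\})K_x(\{b\})}{C_{K_x}(x)}.
$$
On each cell $(t_j,t_{j+1})$, the vector $w$ takes values in a fixed simplex. Approximating it in $\L^1(\mu)$, we may assume that it is continuous on each cell.

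The first kernel is $D^F$ for a finite $F$ with $G\subset F\subset[t_0,t_N]$; it satisfies \eqref{curtain}. As the mesh of $F$ tends to zero, $(D^FK)_x\to K_x$ for all $x\notin G$, and $\mu D^F(G)\to0$. By dominated convergence, we are reduced to a finitely supported $\mu$ with $\mu(G)=0$.

The second kernel splits each atom $x$ into distinct points $x_{ab}$, with probabilities $w_{ab}(x)>0$ and mean $x$. We take these points as close to $x$ as we wish. In particular they lie in the cell of $x$, and \eqref{curtain} holds.

We now have finitely many \emph{particles}, say $P$, each with its own position and type. We shall construct $5N+1$ further kernels, depending on $\eps>0$, under which a particle of type $(a,b)$ ends in $\{a,b\}$ with probability tending to $1$ as $\eps\to0$. This is enough: its final law is carried by $[t_0,t_N]$ and has mean $x_{ab}$, so it tends to $B^{a,b}_{x_{ab}}$.

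At each step we follow finitely many occupied positions. We prescribe the kernel at these positions only, and extend it by Lemma \ref{l:ext}. Occupied positions which are not mentioned stay in place. The \emph{slots} of site $j<N$ are the points $t_j+\eps^e$, $e=1,2,\ldots$ All exponents below are independent of $\eps$, which is small. Each occupied slot of site $j$ will carry a single type $(a,b)$, with $a\le t_j\le b$. A particle reaches $G$ only at its $a$ or its $b$, and then stays there.

\underline{\bf Step 2}: \emph{entering the slots} (one kernel). Let $y_1<y_2<\cdots$ be the particles in $(t_j,t_{j+1})$. Send $y_i$ to the two points
$$
t_j+\eps^i\quad\mbox{and}\quad t_{j+1}+\eps^{2P+1-i},
$$
the second being replaced by $t_N$ if $j=N-1$. Within a cell, the resulting intervals increase with $i$. Those of different cells are disjoint. So \eqref{curtain} holds.

\underline{\bf Step 3}: \emph{drops}. At any number of sites $j$, select some occupied slots. Assign to each a destination on its left, which is a slot of the same site or $t_j$ itself. We require that, at each site, the destination be a nonincreasing function of the position. The corresponding \emph{drop} sends a selected slot $t_j+\eps^e$ to its destination or to $t_j+\eps^{e-1/2}$.

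A drop satisfies \eqref{curtain}. Indeed, the intervals of the selected slots of one site increase with the position, those of different sites are disjoint, and no occupied position lies in $(t_j+\eps^e,t_j+\eps^{e-1/2}]$. The destination is missed with probability at most $\sqrt\eps$. In that case we stop following the particle.

\underline{\bf Step 4}: \emph{sorting} ($2N$ kernels). There are $N(N+1)/2\le2^N$ types. Number them by integers $\tau\in[0,2^N)$, in such a way that $a$ is nondecreasing in $\tau$.

One drop moves any selection of occupied slots to the left of all the other occupied slots of their site, and reverses their order. A second drop restores their order. Do this for the slots whose number $\tau$ has a zero in a given binary digit. Repeat for the $N$ digits, starting with the least significant one, at all sites simultaneously. This is a radix sort, so afterwards $\tau$ is nondecreasing from left to right at each site. We call these particles \emph{waiting}.

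\underline{\bf Step 5}: \emph{the sweep} ($3N$ kernels). Let $e_0$ exceed all the exponents used so far, and reserve the slot $t_j+\eps^{e_0+\tau}$ of site $j$ for the type $\tau$. The reserved slots lie to the left of the waiting particles of their site. Along them, $a$ is nonincreasing from left to right. For $j=0,\ldots,N-1$ in turn, apply three kernels.

(a) Drop the waiting particles of site $j$ to the slots reserved for their types. This is a drop by Step 4.

(b) Drop to $t_j$ the particles of site $j$ with $b=t_j$.

(c) Send each particle left in a slot of site $j$ either to its own $a$, or to the slot reserved for its type at site $j+1$. The latter point is replaced by $t_N$ if $j=N-1$.

In (c), the lower point is nonincreasing and the upper point is nondecreasing in the position. The other occupied positions to the right of $t_j$ are waiting particles of later sites, or $t_N$. None of them lies strictly below an upper point. So \eqref{curtain} holds.

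At the end, every particle which we still follow is at its $a$ or its $b$. A particle is lost with probability at most $4N\sqrt\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{t:dense}}

Moving $K_x$ to a grid raises the call prices, and the new terminal law need not be dominated by $\nu$. We first make room by lowering them. The next lemma does so with an error which does not add up over the strikes. For $\mu\otimes K\in\Mc(\mu,\nu)$, write $U_x:=U_{K_x}$ and $U:=\int U_x\,\mu(dx)=C_\nu-C_\mu$.

\begin{Lemma}\label{l:cover}
For $\eta>0$, there is a Borel function $h\ge0$ such that $R(k):=\int(U_x(k)\wedge h(x))\,\mu(dx)$ satisfies $R\ge\eta$ on $Z:=\{U\ge\eta\}$, and $R\le2\eta$ on $\R$.
\end{Lemma}

\begin{proof}
Consider the functions $h$ with $0\le h(x)\le U_x(x)$ and $R\ge\eta$ on $Z$. They form a nonempty, convex, closed and uniformly integrable subset of $\L^1(\mu)$, which is therefore weakly compact. Choose $h$ in it with minimal integral. The sets $Z$ and $Z_0:=Z\cap\{R=\eta\}$ are compact. We claim that
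\begin{equation}\label{tight}
h(x)\le\max_{Z_0}U_x\quad\mbox{for $\mu$-a.e.\ }x,\qquad\mbox{where }\max\emptyset:=0.
\end{equation}
Otherwise $h(x)>\max_{Z_0}U_x+2\gamma$ on a set of positive measure, for some $\gamma>0$. Lower $h$ on this set by $\gamma'\le\gamma$. As $U_x$ is $1$-Lipschitz, $R$ is unchanged within distance $\gamma$ of $Z_0$. On the rest of $Z$, the function $R-\eta$ has a positive lower bound. A small $\gamma'$ thus contradicts minimality.

Fix $k$, and let $k_-\le k\le k_+$ be the nearest points of $Z_0$ on each side. If one of them does not exist, the corresponding term below is omitted. If $h(x)>0$, then \eqref{tight} provides $t\in Z_0$ with $U_x(t)\ge h(x)$. One of $k_\pm$ lies between $t$ and $k$, and $U_x$ is unimodal. Therefore
$$
U_x(k)\wedge h(x)\le U_x(k_-)\wedge h(x)+U_x(k_+)\wedge h(x).
$$
Integration gives $R(k)\le2\eta$.
\end{proof}

\noindent{\bf Proof of (i).} Let $G$ have at most $m$ points. A small translation changes $\eta(\nu,G)$ by an arbitrarily small amount, so we may assume that $\mu(G)=0$. Fix $\delta>0$, and apply Lemma \ref{l:cover} with $\eta:=\eta(\nu,G)+\delta$. Define $K'_x\preceq K_x$ by $U_{K'_x}=(U_x-h(x))^+$, so that $\int U_{K'_x}\,\mu(dx)=U-R$.

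Let $J$ be a component of the bounded open set $O:=\{U>\eta\}$. On $\partial J$ we have $U=R=\eta$, so $U_{K'_x}$ vanishes there for a.e.\ $x$. By unimodality, $K'_x$ is carried by $\overline J$ for a.e.\ $x\in J$, and $U_{K'_x}=0$ on $J$ for a.e.\ $x\notin J$. Put $G_J:=(G\cap J)\cup\partial J$. Set $\bar K_x:=(K'D^{G_J})_x$ for $x\in J$, and $\bar K_x:=\delta_x$ for $x\notin O$. Then, for a.e.\ $x\in\R$,
\begin{equation}\label{barK}
U_{\bar K_x}\ge U_{K'_x}\mbox{ on }\overline J,\quad\mbox{with equality on }G_J.
\end{equation}
Hence $C_{\mu\bar K}=C_\nu-R\le C_\nu-\eta$ on $G_J$. Between consecutive points $s<t$ of $G_J$, the chord of $C_\nu$ exceeds $C_\nu$ by at most
$$
\int_{(s,t)}\min(y-s,t-y)\,\nu(dy)\le\eta(\nu,G).
$$
By convexity of $C_{\mu\bar K}$, we get $C_{\mu\bar K}\le C_\nu-\delta$ on $\overline J$.

Apply Proposition \ref{p:sweep} to $G_J$, $\mu|_J$ and $\bar K$, with $N\le m+1$ and accuracy $\delta$. We use the resulting kernels simultaneously on all the components $J$, and the identity outside $O$. As each $\overline J$ is mapped into itself, \eqref{curtain} is preserved. Adding identity factors if necessary, we obtain a product $Q$ of $5m+8$ curtain kernels on $\R$.

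For $k\in J$ and $x\notin J$, both $U_{Q_x}(k)$ and $U_{\bar K_x}(k)$ vanish. Therefore
\begin{equation}\label{QK}
\int|C_{Q_x}(k)-C_{\bar K_x}(k)|\,\mu(dx)\le\delta\quad\mbox{for all }k\in O.
\end{equation}
So $C_{\mu Q}\le C_\nu$ on $O$. Outside $O$, we have $C_{\mu Q}=C_\mu\le C_\nu$. Thus $\mu Q\preceq\nu$. If $L$ is the left-curtain kernel from $\mu Q$ to $\nu$, then $\mu\otimes QL\in\Lc_{5m+9}(\mu,\nu)$.

The function $x\mapsto C_{K_x}(k)-C_{(QL)_x}(k)$ has zero $\mu$-integral, and $C_{(QL)_x}\ge C_{Q_x}$. Hence
$$
\int|C_{K_x}(k)-C_{(QL)_x}(k)|\,\mu(dx)\le2\int\big(U_x(k)-U_{Q_x}(k)\big)^+\mu(dx).
$$
For $k\notin O$, the right side is at most $2U(k)\le2\eta$. For $k\in O$, it is at most $2(R(k)+\delta)\le4\eta+2\delta$, by \eqref{barK} and \eqref{QK}. We let $\delta\to0$ and optimize over $G$. Density follows from Lemma \ref{l:metric}.\qed

\medskip
\noindent{\bf Proof of (ii).} By an affine change of variable, we may assume that $\nu$ is centered and $\sigma_p=1$. The measures $(1+|y|)^{-p}dy$ and $(1+|y|)^p\nu(dy)$ have masses at most $2/(p-1)$ and $2^p$. Let $G$ consist of $0$ and of the quantiles of orders $1/j,\ldots,(j-1)/j$ of these two measures. For $y$ in a component $H$ of $\R\setminus G$, the distance from $y$ to the endpoint of $H$ nearest to $0$ is at most $(1+|y|)^p\int_H(1+|t|)^{-p}dt$. Therefore
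$$
\eta_{2j-1}(\nu)\le\frac{2^{p+1}}{(p-1)j^2}.
$$
With (i), this proves the first bound for $n\ge14$. For smaller $n$, use $\Delta\le2\sup U\le2\sigma_p$. The second bound follows from the case $p=2$ and Lemma \ref{l:metric}.\qed

\medskip
\noindent{\bf Proof of (iii).} Take
$$
\mu:=\tfrac12\delta_{-1}+\tfrac12\mathbf 1_{(0,1)}(x)dx,\qquad K_{-1}:=\tfrac34\delta_{-2}+\tfrac14\delta_2,\qquad K_x:=\delta_x\mbox{ on }(0,1),
$$
and $\nu:=\mu K$, $\pi:=\mu\otimes K$. Let $\pi'=\mu\otimes Q\in\Lc_n(\mu,\nu)$ come from a chain $X$ as in \eqref{versions}.

If $Q_{-1}([1,\infty))=0$, the strike $k=1$ gives $\Delta(\pi,\pi')\ge1/8$. The $1$-Lipschitz function $(y-1)^+\wedge(-x)^+$ gives $W_1(\pi,\pi')\ge1/8$.

Otherwise, there is a path $-1=z_0,z_1,\ldots,z_n$ with $z_n\ge1$ and $z_i\in A_i\cap\operatorname{supp}L^i_{z_{i-1}}$. The intervals
$$
H_i:=\big(\max_{j<i}z_j,\;z_i\big)\cap(0,1),\qquad i=1,\ldots,n,
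$$
some of which may be empty, are disjoint. Their lengths $\ell_i$ add up to $1$. Each $H_i$ lies in $I(L^i_{z_{i-1}})$, to the right of $z_{i-1}$. By \eqref{curtain}, the variables $X_{i-1}$ and $X_i$ are a.s.\ not both in $H_i$. So for a.e.\ $x\in H_i=(s,t)$, the chain started at $x$ leaves $H_i$ by time $n$.

Let $\phi$ be convex and Lipschitz, and let $\bar\phi$ be the convex function obtained by replacing $\phi$ with its chord on $[s,t]$. Optional stopping at the exit time $\tau$ gives
$$
Q_x\phi\ge\E_x\phi(X_\tau)=\E_x\bar\phi(X_\tau)\ge\bar\phi(x).
$$
Take $\phi=(\cdot-k)^+$, with $k$ the midpoint of the longest $H_i$. Then $\Delta(\pi,\pi')\ge\frac12\int(\bar\phi-\phi)=\ell_i^2/16\ge1/(16n^2)$.

Next take $\phi=|\cdot-x|$, for which $\bar\phi(x)=2(x-s)(t-x)/(t-s)$. This gives
$$
\E\big[|X_n-X_0|;X_0>0\big]\ge\sum_i\frac{\ell_i^2}6\ge\frac1{6n}.
$$
The $1$-Lipschitz function $\frac13|y-x|\wedge(x+1)^+$ vanishes $\pi$-a.s., and equals $\frac13|y-x|$ on $(0,1)\times[-2,2]$. Hence $W_1(\pi,\pi')\ge1/(18n)$.\qed

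\subsection{Proof of Theorem \ref{t:finite}}

Clearly (iii) implies (i), and (i) implies (ii) by Lemma \ref{l:top}. Assume (ii). Let $x_1<\cdots<x_m$ be the atoms of $\mu$, and $r_i:=r(K_{x_i})$.

We first consider one starting point. Remove mass from $K_{x_i}$ continuously, always from the lowest remaining atom, until only the atom $r_i$ is left. We call the barycenter of the remaining mass the \emph{head} $i$. It increases continuously from $x_i$ to $r_i$. Suppose that the remaining mass is $q$, with head $z$, and that removing a mass $q'$ at $a$ takes the head to $u$. Then $qz=q'a+(q-q')u$. So the transition $B_z^{a,u}$, applied to a mass $q$ at $z$, \emph{deposits} $q'$ at $a$ and carries the rest to $u$.

The head can thus be advanced to any later position by finitely many such transitions. When it reaches $r_i$, the head and its deposits form $K_{x_i}$. The head is already strictly above an atom when the removal of that atom begins. So there is $\gamma>0$, common to all $i$, such that every deposit is made at least $\gamma$ below the current head.

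We now schedule the heads. Fix $\delta>0$ with $(m+1)\delta<\gamma$, and set
$$
z_i(t):=r_i\wedge\big(x_i\vee(t+i\delta)\big).
$$
Start from a value of $t$ so small that $z_i(t)=x_i$ for all $i$. In one round, advance head $i$ from $z_i(t)$ to $z_i(t+\delta)$, in the order $i=m,\ldots,1$, and then replace $t$ by $t+\delta$. After finitely many rounds, each head $i$ is at $r_i$.

Suppose that, in round $t$, head $i$ goes from $z$ to $z'>z$. Then $z=x_i\vee(t+i\delta)$ and $z'\le t+(m+1)\delta$. At that moment:

- all the deposits of this and earlier rounds lie below $t$, by the choice of $\delta$, and $t<z$;

- each head $j<i$ is at $z_j(t)<z$;

- each head $j>i$ is at $z_j(t+\delta)\ge z'$, because $r_j\ge r_i$.

Hence head $i$ is the only mass in $[z,z')$ during its advance. All the transitions are therefore elementary moves of the total law, and their product sends each $x_i$ to $K_{x_i}$.\qed

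\subsection{Proof of Theorem \ref{t:infinite}: sufficiency}

We replace the atoms of the last proof by small blocks, inside which the starting point remains readable. Continuity of kernels refers to $W_1$.

Let $S$ be relatively closed in $\Ic$. A \emph{block move} of $S$ is given by an interval $[s,s']\subset\Ic$ with $s\notin S$, and two affine maps $T_d,T_u:[s,s']\to\Ic$ such that:

- $T_d$ is strictly decreasing, with values in $(-\infty,s)\setminus S$;

- $T_u$ is strictly increasing, $T_u(x)\ge x$, and $S\cap(s',T_u(s')]=\emptyset$.

\noindent Its kernel is $B_x^{T_d(x),T_u(x)}$ on $S_*:=S\cap[s,s']$, and $\delta_x$ on $S\setminus S_*$. This is a continuous curtain kernel on $S$: if $S$ accumulates at $s'$ from the right, then $T_u(s')=s'$ and the two formulas agree there.

The new set $S':=(S\setminus S_*)\cup T_d(S_*)\cup T_u(S_*)$ is a disjoint union, and is relatively closed. The map which sends a point of $S'$ to its origin in $S$ is continuous. In a product of block moves, each move acts on the set produced by the previous one. Such a product $Q$ is continuous and has finitely supported values. It comes with a final set $S_Q$ and a continuous map $\chi:S_Q\to S$ such that $\chi=x$, $Q_x$-a.s., for all $x\in S$.

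\begin{Lemma}\label{l:block}
Let $\alpha<\beta$ belong to $\Ic\setminus S$, and let $M$ be a continuous martingale kernel from $S\cap[\alpha,\beta]$ to $[\alpha,\beta]$. Then $M$ is a uniform limit of products of block moves which take place inside $(\alpha,\beta)$.
\end{Lemma}

\begin{proof}
Set $M_\alpha:=\delta_\alpha$ and $M_\beta:=\delta_\beta$, and interpolate affinely across the gaps of $S$. This extends $M$ to a continuous martingale kernel on $[\alpha,\beta]$. Choose a fine grid $F=\{s_0<\cdots<s_m\}\subset(\alpha,\beta)$ with $S\cap[\alpha,\beta]\subset(s_0,s_m)$.

For $z\in F$, approximate $M_z$ by a law $M'_z$ with mean $z$ and finite support in $(\alpha,\beta)$, in such a way that $r(M'_z)$ does not depend on $z$. To do so, contract $M_z$ slightly towards $z$, spread it onto a common fine grid, and mix in a small multiple of the two-point law on the extremes of that grid. By uniform continuity, $D^FM'$ is uniformly close to $M$. We approximate $D^FM'$, using a small parameter $\kappa>0$.

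For $j=1,\ldots,m$ in turn, make the block move on $[s_{j-1}-2\kappa,s_j]$ for which $T_d$ and $T_u$ have the ranges
$$
[s_{j-1}-4\kappa,s_{j-1}-3\kappa]\quad\mbox{and}\quad[s_j-\kappa,s_j].
$$
This is allowed, since the previous move has emptied $[s_{j-1}-4\kappa,s_{j-1}-\kappa)$; for $j=1$ this interval is empty from the start. A point of $(s_{j-1},s_j]$ is first affected by move $j$, and lands near $s_{j-1}$ or near $s_j$. In the second case, move $j+1$ leaves it near $s_j$ with probability $1-O(\kappa)$. So the product tends to $D^F$ uniformly as $\kappa\to0$. The part of the new set in $[\alpha,\beta]$ lies in $F+[-4\kappa,0]$.

By Theorem \ref{t:finite}, applied with the uniform law on $F$, the kernel $M'$ is a product of elementary moves. Fix disjoint nondegenerate compact intervals $\Lambda_1,\Lambda_2,\ldots$ in $(-6,-5)$, ordered from right to left. If the $i$-th elementary move is $B_z^{a,u}$, make the block move on $[z-7\kappa,z]$ with ranges $a+\kappa\Lambda_i$ and $u+\kappa\Lambda_i$.

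By induction, before this move the current set in $[\alpha,\beta]$ is covered by the sets $y+\kappa([-4,0]\cup\Lambda_1\cup\cdots\cup\Lambda_{i-1})$, where $y$ runs over the current atoms. No atom lies in $(z,u)$. So the conditions for a block move hold for small $\kappa$. As $\kappa\to0$, the positions and transition probabilities converge uniformly to those of the elementary moves.
\end{proof}

\begin{Proposition}\label{p:iter}
Let $S$ be relatively closed in $\Ic$, and suppose that $\Ic\setminus S$ accumulates at both ends of $\Ic$. Let $\mu\otimes K\in\Mc(\mu,\nu)$, and let $A\subset S$ be a Borel set with $\mu(A)=1$ and $K_x(\overline\Ic)=1$ for $x\in A$. Assume that:

{\rm (a)} $x\mapsto U_{K_x}(k)$ is lower semicontinuous on $A$ for every $k$;

{\rm (b)} $\inf\{U_{K_x}(k):x\in A\cap H,\,k\in H\}>0$ for every compact $H\subset\Ic$.

\noindent Then $\mu\otimes K\in\Lc_\infty(\mu,\nu)$, through a chain in which $X_0$ is a function of $X_i$ for every finite $i$.
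\end{Proposition}

\begin{proof}
On $S\times\Ic$, define
$$
V(x,k):=\lim_{\delta\downarrow0}\inf\{U_{K_{x'}}(k):x'\in A,\ |x'-x|<\delta\}\in(0,\infty].
$$
Since each $U_{K_x}$ is $1$-Lipschitz, $V$ is jointly lower semicontinuous. By (a), $V(x,\cdot)=U_{K_x}$ for $x\in A$. Call a law $\theta$ \emph{admissible at $x$} if it has mean $x$ and compact support in $\Ic$, and $U_\theta<V(x,\cdot)$ on $\Ic$. These laws form a convex set which contains $\delta_x$. Call a kernel admissible if it is so at every $x\in S$.

Let $Q$ be an admissible product of block moves, and $\eps>0$. We claim that $Q$ can be continued to an admissible product of block moves $QQ'$ with
\begin{equation}\label{progress}
\int\|U_{K_x}-U_{(QQ')_x}\|_\infty\,\mu(dx)\le3\eps.
\end{equation}

By Lusin's theorem, there is a compact $A_\eps\subset A$ on which $K$ is continuous, with $\int_{A\setminus A_\eps}U_{K_x}(x)\,\mu(dx)\le\eps$. For $v\in A_\eps$, define $\theta$ by
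$$
U_\theta:=U_{Q_v}\vee(U_{K_v}-\eps/2).
$$
This law is admissible at $v$, and $Q_v\preceq\theta$. Choose a martingale kernel $M^v$ on the finite support of $Q_v$ which sends $Q_v$ to $\theta$. Extend it by affine interpolation to a continuous martingale kernel on $\Ic$, which maps some compact interval into itself and is the identity outside it.

For $x$ near $v$, the laws $(QM^v)_x$ depend continuously on $x$, and are carried by a fixed compact subinterval of $\Ic$. By the lower semicontinuity of $V$, there is a neighborhood of $v$ in $S$ on which $(QM^v)_x$ is admissible at $x$. We shrink it so that $\|U_{K_x}-U_{(QM^v)_x}\|_\infty<\eps$ at its points $x\in A_\eps$.

Cover $A_\eps$ by finitely many such neighborhoods, with centers $v_j$. Take continuous functions $\rho_j\ge0$ on $S$, supported in these neighborhoods, whose sum is at most $1$ and equals $1$ on $A_\eps$. For $z\in S_Q$, put
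$$
M_z:=\sum_j\rho_j(\chi(z))M_z^{v_j}+\Big(1-\sum_j\rho_j(\chi(z))\Big)\delta_z.
$$
This kernel is continuous. Since $\chi=x$ under $Q_x$, the law $(QM)_x$ is the corresponding convex combination of the $(QM^{v_j})_x$ and $Q_x$. So $QM$ is admissible, and $\|U_{K_x}-U_{(QM)_x}\|_\infty<\eps$ on $A_\eps$.

Choose $\alpha,\beta\in\Ic\setminus S$ such that $(\alpha,\beta)$ contains $A_\eps$, all the moves of $Q$, and the compact intervals of the $M^{v_j}$. Then $\alpha,\beta\notin S_Q$. On the compact set $(S\cap[\alpha,\beta])\times[\alpha,\beta]$, the function $V(x,k)-U_{(QM)_x}(k)$ is positive and lower semicontinuous. It is thus at least some $\gamma>0$. Lemma \ref{l:block}, applied to $S_Q$, gives a product $Q'$ within $\min(\gamma/2,\eps)$ of $M$. Then $QQ'$ is admissible. The integrand in \eqref{progress} is at most $2\eps$ on $A_\eps$, and at most $U_{K_x}(x)$ on $A\setminus A_\eps$. The claim follows.

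Starting from the identity, apply the claim with $\eps=1,\frac12,\frac13,\ldots$ This defines an infinite curtain chain. Its marginals are dominated by $\nu$ in convex order, so it is uniformly integrable and converges in $\L^1$. By \eqref{progress}, $\E[(X_\infty-k)^+|X_0]=C_{K_{X_0}}(k)$ for all $k$. Hence $(X_0,X_\infty)\sim\mu\otimes K$.
\end{proof}

\noindent{\bf Proof of (ii)$\Rightarrow$(i).} Shrink $A\subset\Ic$ so that $K_x(\overline\Ic)=1$ and the bound of Assumption \ref{a:ell} hold for all $x\in A$. Then (a) is condition (ii), and (b) follows from \eqref{U}. If $\mu$ has compact support in $\Ic$, Proposition \ref{p:iter} applies with $S$ equal to this support. If moreover $\mu$ is atomless, so is the law of each $X_i$, because $X_i$ determines $X_0$.

In general, we use one preliminary step to open gaps in the support. Choose disjoint compact intervals $H_j\subset\Ic$, $j\in\mathbb Z$, which tend to the two ends of $\Ic$ as $j\to\pm\infty$. We make the following construction in each of them. Take $a<s<s'$ in the interior of $H_j$, with $\mu(\{a\})=0$. For $y\in\Ic$, let
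$$
q(y):=e^{-|y|}\wedge\min_{x\in H_j}p(x,y).
$$
Let $\theta$ be the law with mean $a$ which is the sum of $\eps q(y)dy$ and of a uniform measure on an interval of length $\eps$. This interval shrinks to $a$ as $\eps\to0$. For small $\eps$, all $k$ and all $x\in A\cap H_j$,
\begin{equation}\label{theta}
U_\theta(k)\le\min\Big\{\int_\Ic(y-k)^+q(y)dy,\int_\Ic(k-y)^+q(y)dy\Big\}\le U_{K_x}(k).
\end{equation}
Indeed, near $a$ the minimum is bounded below, while $\sup U_\theta\to0$. Further to the right, $U_\theta(k)$ is $\eps$ times the first integral, which is bounded there, while the second integral is bounded below. The left side is symmetric.

Fix such an $\eps$, and $c\in(0,1)$ with $c\,\theta(dy)\le q(y)dy$. Let $T$ be the increasing affine map on $[s,s']$ with $T(s')=s'$ and $T(s)>s$, where $T(s)-s$ is so small that
$$
w(x):=\frac{T(x)-x}{T(x)-a}\le\frac c2.
$$
For $x\in(s,s']$, set $L_x:=w(x)\delta_a+(1-w(x))\delta_{T(x)}$. Outside all these intervals, set $L_x:=\delta_x$, $T(x):=x$ and $w(x):=0$. Then $L$ is a curtain kernel. For $x\in A$ different from the points $a$, define
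$$
K'_{T(x)}:=\frac{K_x-w(x)\theta}{1-w(x)}\ge\frac12K_x,\qquad\mbox{and put}\quad K'_a:=\theta.
$$
This is a martingale kernel, and $K=LK'$ holds $\mu$-a.e.

On its domain, $K'$ satisfies (a). At the points $a$ this follows from \eqref{theta}, and elsewhere from (ii) and the continuity of $T^{-1}$ and $w\circ T^{-1}$. It satisfies (b) by \eqref{U}, since $K'_{T(x)}\ge K_x/2$ and $I(\theta)=\Ic$. Finally, its domain avoids the open intervals $(s,s+\delta)$, where $s+\delta=T(s+)$, and these accumulate at both ends of $\Ic$. Proposition \ref{p:iter} applies to $\mu L\otimes K'$, and we put $L$ in front of the resulting chain.\qed

\subsection{Proof of Theorem \ref{t:infinite}: necessity}

In the next lemma, continuity is relative to the domain of the function.

\begin{Lemma}\label{l:count}
Let $L$ be a curtain kernel on $A$, with $L_x(A')=1$ for all $x\in A$. If a bounded Borel function $g:A'\to\R$ has at most countably many discontinuities, then so has $Lg:A\to\R$.
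\end{Lemma}

\begin{proof}
Let $d(x)\le x\le u(x)$ be the extremes of the support of $L_x$. The function $u$ is nondecreasing, by the proof of Lemma \ref{l:top}.

Suppose first that $u(x)=x$, so that $L_x=\delta_x$. Apart from countably many such points, both $u$ and $g$ are continuous at $x$. Then $\int|y-x'|L_{x'}(dy)\le2(u(x')-x')\to0$ as $x'\to x$, and so $Lg(x')\to g(x)$.

A point with $u(x)>x$ either belongs to the open set $\bigcup_{z\in A}(z,u(z))$, or is the left endpoint of one of its components. Countably many of these intervals cover that open set. So it remains to consider one set $E:=A\cap(z,u(z))$.

For $x\in E$, \eqref{curtain} gives $d(x)\le d(z)$ and $u(x)\ge u(z)$, so that $E\subset I(L_x)$. Using \eqref{curtain} again, $d$ is nonincreasing on $E$. Moreover, for $x_1<x'<x_2$ in $E$,
\begin{equation}\label{sandwich}
L_{x'}\mbox{ is carried by }[d(x_2),d(x_1)]\cup[u(x_1),u(x_2)].
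\end{equation}
Remove from $E$ the points which are isolated on one side, and the discontinuities of $d$ and $u$. For each discontinuity $y$ of $g$, remove also the extreme points of $E\cap\{d=y\}$ and of $E\cap\{u=y\}$. Only countably many points are removed.

Let $x$ be a remaining point. By \eqref{sandwich}, $L_x=B_x^{d(x),u(x)}$, and the two parts of $L_{x'}$ concentrate at $d(x)$ and $u(x)$ as $x'\to x$. Their masses converge, by the martingale condition. Either $g$ is continuous at $u(x)$, or $u$ is constant near $x$, in which case the upper part of $L_{x'}$ sits exactly at $u(x)$. The same holds for $d$. Hence $Lg(x')\to Lg(x)$.
\end{proof}

\noindent{\bf Proof of (i)$\Rightarrow$(ii).} Let $L^i$ be the kernels of the chain, and $g_{k,m}(y):=(y-k)^+\wedge m$. By \eqref{versions} and Lemma \ref{l:count}, each function $L^1\cdots L^ng_{k,m}$ has at most countably many discontinuities on a set of full measure. As $\mu$ has no atoms, there is one set $A$ of full measure on which all these functions are continuous, for integers $n,m$ and rational $k$.

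The chain is a martingale converging in $\L^1$. After removing another null set, we thus have
$$
C_{K_x}(k)=\sup_{n,m}L^1\cdots L^ng_{k,m}(x)\quad\mbox{for all }x\in A,\ k\in\mathbb Q.
$$
A supremum of continuous functions is lower semicontinuous. The Lipschitz property in $k$ extends the conclusion to all real $k$.\qed

\section{Complement: a binomial model which does not factorize}
\label{s:compl}

We have not characterized $\Lc_\infty(\mu,\nu)$ outside the two settings of Theorems \ref{t:finite} and \ref{t:infinite}. The following example shows that their two criteria, taken together, are not sufficient in general.

Let $\mu$ be atomless, and $K_x:=\frac12(\delta_{x-1}+\delta_{x+1})$. This kernel is continuous, and $r(K_x)=x+1$ is increasing. Suppose that $\mu\otimes K\in\Lc_\infty(\mu,\mu K)$. Discarding initial identity steps, write $K=LK'$, where $L_x=B_x^{T_d(x),T_u(x)}$ is a nontrivial curtain kernel and $K'$ is the product of the remaining steps.

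There are rationals $s<t$ and a set $E$ of positive measure on which $T_d(x)<s<x<t<T_u(x)$. By \eqref{curtain}, $T_d$ is nonincreasing on $E$. For a.e.\ $x\in E$, the law $K'_{T_d(x)}$ is carried by $\{x-1,x+1\}$. The equality $T_d(x)=x-1$ holds for at most one $x\in E$. Hence $r(K'_{T_d(x)})=x+1$ a.e.\ on $E$. By Lemma \ref{l:top} applied to $K'$, the left side is nonincreasing in $x$ outside a null set, a contradiction.

So the symmetric binomial step is a limit of products of left-curtains by Theorem \ref{t:dense}, but it is not itself a finite or infinite product.

\begin{thebibliography}{99}
\bibitem{AG} M. Abdelgalil and T. T. Georgiou, A Ballantine-type factorization of diffeomorphisms, arXiv:2609.06180.
\bibitem{AY} J. Az\'ema and M. Yor, Une solution simple au probl\`eme de Skorokhod, \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem{Ba} C. S. Ballantine, Products of positive definite matrices III, \emph{J. Algebra} 10 (1968).
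\bibitem{BHP} M. Beiglb\"ock, P. Henry-Labord\`ere and F. Penkner, Model-independent bounds for option prices: a mass transport approach, \emph{Finance Stoch.} 17 (2013).
\bibitem{BJ} M. Beiglb\"ock and N. Juillet, On a problem of optimal transport under marginal martingale constraints, \emph{Ann. Probab.} 44 (2016).
\bibitem{BoJ} C. Boubel and N. Juillet, The Markov-quantile process attached to a family of marginals, \emph{J. \'Ec. polytech. Math.} 9 (2022).
\bibitem{CW} R. V. Chacon and J. B. Walsh, One-dimensional potential embedding, \emph{S\'eminaire de Probabilit\'es X}, 1976.
\bibitem{GHT} A. Galichon, P. Henry-Labord\`ere and N. Touzi, A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options, \emph{Ann. Appl. Probab.} 24 (2014).
\bibitem{Ha} W. J. Hall, On the Skorokhod embedding theorem, Technical report, Stanford University, 1968.
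\bibitem{HTT} P. Henry-Labord\`ere, X. Tan and N. Touzi, An explicit martingale version of the one-dimensional Brenier's theorem with full marginals constraint, \emph{Stochastic Process. Appl.} 126 (2016).
\bibitem{HT} P. Henry-Labord\`ere and N. Touzi, An explicit martingale version of Brenier's theorem, arXiv:1302.4854.
\bibitem{Ju1} N. Juillet, Stability of the shadow projection and the left-curtain coupling, arXiv:1407.8009.
\bibitem{Ju2} N. Juillet, Martingales associated to peacocks using the curtain coupling, \emph{Electron. J. Probab.} 23 (2018).
\bibitem{NS} M. Nutz and F. Stebegg, Canonical supermartingale couplings, \emph{Ann. Probab.} 46 (2018).
\bibitem{NST} M. Nutz, F. Stebegg and X. Tan, Multiperiod martingale transport, arXiv:1703.10588.
\bibitem{NWZ} M. Nutz, R. Wang and Z. Zhang, Martingale transports and Monge maps, arXiv:2209.14432.
\bibitem{RS} M. Rothschild and J. E. Stiglitz, Increasing risk: I. A definition, \emph{J. Econom. Theory} 2 (1970).
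\bibitem{St} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965).
\end{thebibliography}

\end{document}
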